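# Lebesgue Infinite Sums of Convex Functions on Fréchet Spaces: Lower Semicontinuity and Complemented Copies of $\ell_1$

Claude

*Autonomous unpublished manuscript*

We ask when a proper Lebesgue sum $f$ of lower semicontinuous convex functions on a Fréchet space $X$ is lower semicontinuous. The linear space $Y$ parallel to the affine hull of $\operatorname{dom}f$ has a unique Fréchet topology finer than the one induced by $X$. We prove that, in this topology, $f$ is always lower semicontinuous and the data always have summable continuous affine minorants. We deduce that $f$ is lower semicontinuous on $X$ unless $Y$ contains a complemented copy of $\ell_1$ whose basis tends to zero in $X$. The same holds for proper integral functions. Among conditions on the isomorphism type of $Y$, the absence of complemented copies of $\ell_1$ is exactly what guarantees lower semicontinuity. It is also exactly what guarantees the known reduction formula for $\partial_\varepsilon f$ for all $\varepsilon>0$, a formula which we show can fail in Hilbert space.

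*Keywords:* Lebesgue infinite sum, convex functions, lower semicontinuity, complemented subspaces, subdifferential calculus.

*2020 Mathematics Subject Classification:* 26B25, 46B03, 46N10, 49J52.

## 1. Introduction

Let $I$ be an arbitrary non-empty set, and let $f_i$, $i\in I$, be proper, convex and lower semicontinuous (lsc) functions on a locally convex space $X$. Hantoute, Jourani and Vicente-Pérez [6] consider the minimization of the *Lebesgue sum*

$$f:=\sum\nolimits^{\mathcal L}_{i\in I}f_i:=\sum_{i\in I}f_i^+-\sum_{i\in I}f_i^-,$$

where $(+\infty)-(+\infty)=+\infty$. This definition requires no lower bound on the data, and it always produces a convex function. Existence of minimizers and duality, however, rely on lower semicontinuity. We therefore ask: *when is a proper Lebesgue sum lsc?*

The usual answers bring back a lower bound in order to apply Fatou's lemma. Summable continuous affine minorants are assumed in [11, Section 2], and continuous minorants with a continuous sum are used in [6, Proposition 3.7]. (The uniform lower semicontinuity studied in [7] is a different, decoupling property.) In finite dimensions properness alone is enough, a phenomenon that goes back to the work of Walkup and Wets [12] on stochastic programs. This is no longer so in $\ell_2$. If $B$ is the closed unit ball of $\ell_1$, then

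$$f(x)=\mathrm I_B(x)+\sum\nolimits^{\mathcal L}_{n\ge1}x_n,\qquad x\in\ell_2,\tag{1}$$

is a proper Lebesgue sum that is not lsc at the origin.

Our main result, Theorem 4.3, shows that on a Fréchet space the presence of $\ell_1$ in such an example is unavoidable. The space

$$Y:=\operatorname{span}(\operatorname{dom}f-\operatorname{dom}f)$$

has a canonical Fréchet topology, and we call it the *domain space* of $f$. If $f$ is proper and not lsc, then $Y$ contains a complemented copy of $\ell_1$ whose basis tends to zero in $X$. Lower semicontinuity can thus be inferred from the affine hull of the domain alone. For instance, a proper Lebesgue sum on $L^2(0,1)$ is lsc whenever this hull is closed, or equals $H^1(0,1)$, or equals $L^\infty(0,1)$. The domain need not have relative interior points, even in the algebraic sense. The proof also applies to integrals with respect to arbitrary measures.

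The main step is to show that the lower bound which [6] sets out to avoid always exists on $Y$. The data have summable affine minorants there, continuous for the topology of $Y$ (Corollary 3.6).

We prove two converses. Theorem 5.3 shows that our condition is exact as a condition on the isomorphism type of $Y$. Theorem 4.6 gives an exact criterion for a fixed inclusion $Y\subset X$ and sums of continuous functions. For a fixed inclusion and discontinuous data we obtain only a sufficient condition, and we show that the criterion for continuous data does not carry over.

These results also bear on subdifferential calculus. The formulas for $\partial_\varepsilon f(x)$ in [6, Theorems 4.3 and 5.1] are stated without any condition on $f$, but they fail for the function (1) at a suitable pair $(x,\varepsilon)$. Theorem 5.3 determines the domain spaces that guarantee the reduction formula [6, (30)]. Finally, we obtain an exact sum rule for proper sums with $\operatorname{aff}(\operatorname{dom}f)=X$, a condition in the spirit of Attouch and Brezis [2]. Earlier exact rules concern interior points of the domain ([14], [11, Theorem 9]) or use continuity-type conditions ([4], [5, Theorem 6.9], [8]).

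Section 2 fixes the setting and the auxiliary facts. Section 3 constructs the domain space and the minorants. Section 4 extracts the copy of $\ell_1$. Section 5 deals with subdifferentials and proves the characterization by isomorphism type.

## 2. Notation and preliminary results

Except in Example 3.7, $X$ is a real Fréchet space whose topology is given by seminorms $p_1\le p_2\le\cdots$. Its dual $X^*$ carries the weak* topology. We write $\Gamma_0(X)$ for the proper lsc convex functions on $X$, $\mathrm I_C$ for the indicator function of a set $C$, $\varphi^*$ for the conjugate of $\varphi$, and $\mathcal F(I)$ for the finite subsets of $I$, directed by inclusion. For $\varepsilon\ge0$ and $\varphi(x)\in\mathbb R$,

$$\partial_\varepsilon\varphi(x):=\{x^*\in X^*:\langle x^*,y-x\rangle\le\varphi(y)-\varphi(x)+\varepsilon\ \ \forall y\in X\},$$

and $\mathrm N_C^\varepsilon(x):=\partial_\varepsilon\mathrm I_C(x)$. If $\varphi\in\Gamma_0(X)$, $x\in\operatorname{dom}\varphi$ and $\varepsilon>0$, then $\partial_\varepsilon\varphi(x)\neq\emptyset$. For this and other standard facts of convex analysis, see [13].

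We treat sums and integrals together. Let $(I,\Sigma,\mu)$ be a measure space, not necessarily $\sigma$-finite. Let $f_i\in\Gamma_0(X)$, $i\in I$, be such that $i\mapsto f_i(x)$ is measurable for each $x\in X$. The associated *integral function* is

$$f:=P-Q,\qquad P(x):=\int_If_i^+(x)\,d\mu,\qquad Q(x):=\int_If_i^-(x)\,d\mu,$$

with $(+\infty)-(+\infty)=+\infty$. For $A\in\Sigma$, we define $f_A$ in the same way by integrating over $A$. A *Lebesgue sum* is the case of the counting measure on all subsets of $I$. Its data are thus always understood to lie in $\Gamma_0(X)$.

The function $P$ is convex, and it is lsc by Fatou's lemma. The function $f$ is convex, with $D:=\operatorname{dom}f=\operatorname{dom}P$. It is proper exactly when $D\ne\emptyset$ and $Q$ is finite on $D$.

Suppose that $f$ is proper and $x_0\in D$. We may discard the null set where $f_i(x_0)=+\infty$ and replace $f_i$ by $f_i(x_0+\cdot)-f_i(x_0)$. This replaces $f$ by $f(x_0+\cdot)-f(x_0)$ and gives

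$$f_i(0)=0\quad\text{for all }i\in I.\tag{2}$$

We use two classical results, due to Rosenthal [10] and to Bessaga and Pełczyński [3], respectively.

**Lemma 2.1.** *Let $a_{kj}\ge0$, $k,j\in\mathbb N$, satisfy $\sup_k\sum_ja_{kj}<+\infty$, and let $\eta>0$. Then there is an infinite set $S\subset\mathbb N$ such that $\sum_{j\in S\setminus\{k\}}a_{kj}\le\eta$ for all $k\in S$.*

**Lemma 2.2.** *Let $E$ be a Banach space containing no copy of $c_0$, for instance a separable dual space. If $(z_k)\subset E$ and $\sum_k|\langle z^*,z_k\rangle|<+\infty$ for all $z^*\in E^*$, then $\sum_kz_k$ converges in norm.*

The next lemma is a form of the disjointification argument of Kadec and Pełczyński [9].

**Lemma 2.3.** *Let $\delta>0$, and let $\varphi_k\ge0$ be integrable functions such that $\varphi_k\to0$ pointwise and $\int_I\varphi_k\,d\mu>2\delta$. Then, after passing to a subsequence, there are pairwise disjoint measurable sets $A_k\subset\{\varphi_k>0\}$ with $\int_{A_k}\varphi_k\,d\mu>\delta$. For the counting measure these sets can be taken finite.*

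**Proof.** For fixed $j$, dominated convergence gives $\int\min\{\varphi_j,\varphi_k\}\,d\mu\to0$ as $k\to\infty$. We may therefore assume that $\int\min\{\varphi_j,\varphi_k\}\,d\mu\le2^{-j-k}\delta$ whenever $j\ne k$. The sets

$$A_k:=\{i\in I:\varphi_k(i)>\varphi_j(i)\text{ for all }j\ne k\}$$

are pairwise disjoint, and $\varphi_k>0$ on $A_k$. Outside $A_k$ we have $\varphi_k\le\sum_{j\ne k}\min\{\varphi_j,\varphi_k\}$, so $\int_{I\setminus A_k}\varphi_k\,d\mu\le\delta$. For the counting measure, pass to a sufficiently large finite subset of $A_k$. □

## 3. The domain space and summable minorants

In this section $f$ is a proper integral function. We show that its data have integrable lower bounds once the affine hull of $D$ is given its own topology.

**Definition 3.1.** The *domain space* of $f$ is $Y:=\operatorname{span}(D-D)$.

We assume (2) until the end of the proof of Proposition 3.5, so that $Y=\operatorname{span}D$. Put

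$$C_n:=\{x\in X:p_n(x)+P(x)\le1\},\qquad V_n:=C_n-C_n.$$

The sets $C_n\subset D$ are closed and convex, contain $0$, and decrease with $n$. For $x\in D$, convexity gives $x/(1+p_n(x)+P(x))\in C_n$. Hence $V_n$ is absolutely convex and absorbing in $Y$, and its gauge $q_n$ satisfies

$$p_n\le2q_n\ \text{ on }Y,\qquad q_n\le1+p_n+P\ \text{ on }D.\tag{3}$$

This construction and the following completeness argument are classical in the theory of generating cones (cf. [1]).

**Lemma 3.2.** *The seminorms $q_n$ define the unique Fréchet topology on $Y$ for which the inclusion $Y\to X$ is continuous. If $X$ is a Banach space, so is $Y$.*

**Proof.** Any sequence with $u_k\in C_k$ for all $k$ is bounded in $X$. Consequently,

$$\sum_{k>m}2^{m-k}u_k\ \text{ converges in }X\text{ to a point of }C_{m+1},\qquad m\ge0.\tag{4}$$

A Cauchy sequence in $Y$ has a subsequence $(s_k)$ with $s_{k+1}-s_k=2^{-k}(u_k-v_k)$ and $u_k,v_k\in C_k$. By (4), $(s_k)$ converges in $X$ to some $s$, and $s-s_{m+1}\in2^{-m}V_{m+1}$ for all $m$. Thus $s\in Y$ and $s_k\to s$ in $Y$.

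The inclusion is continuous by (3), and uniqueness follows from the closed graph theorem. In the Banach case, take every $p_n$ equal to the norm. □

From now on $Y$ carries this topology. The following lemma supplies the lower bound needed for Fatou's lemma.

**Lemma 3.3.** *Let $x_k\to x$ in $Y$. Then, after passing to a subsequence, there is an integrable function $m\ge0$ such that $f_i(x_k)\ge-m(i)$ for all $i$ and $k$. In particular, $Q$ is finite on $Y$.*

**Proof.** Write $x=t(u_0-v_0)$ with $t>0$ and $u_0,v_0\in C_1$. Along a subsequence,

$$x_k-x=2^{-k}(u_k-v_k),\qquad u_k,v_k\in C_k,\quad k\ge1.$$

By (4), $z:=\sum_{j\ge1}2^{-j}u_j$ belongs to $C_1$. Let $z_k$ be the sum of the same series with $u_k$ replaced by $v_k$, so that $z_k=z+x-x_k$. Convexity, (2) and the lower semicontinuity of $f_i$ give

$$f_i(z_k)\le h(i):=\sum_{j\ge1}2^{-j}\big(f_i^+(u_j)+f_i^+(v_j)\big),$$

and $\int_Ih\,d\mu\le2$. Now the point

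$$w:=\frac{x_k+tv_0+z_k}{t+2}=\frac{tu_0+z}{t+2}$$

lies in $C_1$ and does not depend on $k$. Since $(t+2)f_i(w)\le f_i(x_k)+tf_i(v_0)+f_i(z_k)$, we may take

$$m(i):=(t+2)f_i^-(w)+tf_i^+(v_0)+h(i).$$

This function is integrable because $w,v_0\in D$ and $f$ is proper. The last assertion follows by considering constant sequences. □

**Theorem 3.4.** *The restriction $f|_Y$ belongs to $\Gamma_0(Y)$.*

**Proof.** Let $x_k\to x$ in $Y$ with $f(x_k)\le\alpha$. Along the subsequence given by Lemma 3.3, Fatou's lemma yields

$$f(x)\le\int_I\liminf_kf_i(x_k)\,d\mu\le\liminf_kf(x_k)\le\alpha.\qquad\square$$

In particular, $\partial_\varepsilon(f|_Y)(0)\ne\emptyset$ for every $\varepsilon>0$. We now distribute an element of this set among the data. As in the approach of Ioffe and Levin [8], we let the argument of $f_i$ depend on $i$. The separation step here is purely algebraic.

**Proposition 3.5.** *Let $\varepsilon\ge0$ and $y^*\in\partial_\varepsilon(f|_Y)(0)$. Then there are a finitely additive map $\Sigma\ni A\mapsto y_A^*\in Y^*$ with $y_I^*=y^*$, and numbers $\varepsilon_A\ge0$, such that*

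$$\langle y_A^*,y\rangle\le f_A(y)+\varepsilon_A\qquad\text{for all }A\in\Sigma,\ y\in Y.\tag{5}$$

*Moreover, there is a continuous seminorm $q$ on $Y$ such that every family $(A_j)$ of pairwise disjoint measurable sets satisfies*

$$\sum_j\varepsilon_{A_j}\le\varepsilon,\qquad\sum_j|\langle y^*_{A_j},y\rangle|\le q(y)\quad\text{for all }y\in Y.\tag{6}$$

**Proof.** Let $\mathcal S$ be the vector space of measurable maps $\xi:I\to Y$ with finitely many values. We regard each $y\in Y$ as a constant map. By Lemma 3.3, the convex function $\Phi(\xi):=\int_If_i(\xi(i))\,d\mu$ does not take the value $-\infty$ on $\mathcal S$. Define the convex function

$$r(\xi):=\inf_{y\in Y}\{\Phi(\xi+y)-\langle y^*,y\rangle\},\qquad\xi\in\mathcal S.$$

The hypothesis on $y^*$ gives $-\varepsilon\le r(0)\le0$.

We claim that $\operatorname{dom}r$ is absorbing. Write the values of $\xi$ as $t(u_j-v_j)$, $1\le j\le l$, with a common $t>0$ and $u_j,v_j\in C_1$. Put $v:=l^{-1}\sum_jv_j$. The values of $\xi/(lt)+v$ are the points

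$$l^{-1}\Big(u_j+\sum_{k\ne j}v_k\Big)\in C_1.$$

Hence $r(\xi/(lt))<+\infty$, as claimed.

It follows that $r$ never takes the value $-\infty$ and that its directional derivative at $0$ is finite and sublinear. The Hahn–Banach theorem gives a linear form $\Lambda$ on $\mathcal S$ such that

$$\Lambda\le r-r(0)\le r+\varepsilon\le\Phi+\varepsilon.\tag{7}$$

Set

$$\langle y_A^*,y\rangle:=\Lambda(\mathbf 1_Ay),\qquad\varepsilon_A:=\sup_{y\in Y}\{\langle y_A^*,y\rangle-f_A(y)\}\ge0.$$

The map $A\mapsto y_A^*$ is finitely additive. For a constant $y$ we have $r(y)\le\Phi(0)+\langle y^*,y\rangle=\langle y^*,y\rangle$. Thus the linear form $y_I^*-y^*$ is bounded above, and so it vanishes.

Applying (7) to finite sums $\xi=\sum_j\mathbf 1_{A_j}y_j$ with disjoint $A_j$, and using (2), we obtain the first inequality in (6). In particular, $\varepsilon_A\le\varepsilon$, and (5) holds.

It remains to prove the second inequality in (6), which includes the continuity of each $y_A^*$. Choose $n$ and $M$ such that $|y^*|\le M$ on $C_n$. By (5), both $y_A^*$ and $y^*_{I\setminus A}=y^*-y_A^*$ are at most $1+\varepsilon$ on $C_n$. Hence $|y_A^*|\le M+1+\varepsilon$ on $C_n$, and

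$$|\langle y_A^*,y\rangle|\le2(M+1+\varepsilon)q_n(y)\qquad\text{for all }A\in\Sigma,\ y\in Y.$$

Grouping finitely many $A_j$ according to the sign of $\langle y^*_{A_j},y\rangle$ gives (6) with $q:=4(M+1+\varepsilon)q_n$. □

Taking singletons, and undoing the normalization (2), we obtain the announced minorants.

**Corollary 3.6.** *Let $f$ be a proper Lebesgue sum, $x_0\in\operatorname{dom}f$ and $\varepsilon>0$. There are $y_i^*\in Y^*$ and $\varepsilon_i\ge0$, with $\sum_i\varepsilon_i\le\varepsilon$, such that $\sum_i|\langle y_i^*,\cdot\rangle|$ is a continuous seminorm on $Y$ and*

$$f_i(x_0+y)\ge f_i(x_0)+\langle y_i^*,y\rangle-\varepsilon_i\qquad\text{for all }i\in I,\ y\in Y.$$

Neither the completeness nor the metrizability of $X$ can be dropped.

**Example 3.7.** Let $X$ be the space of finitely supported real functions on an uncountable set $G$. Give it either the $\ell_1$-norm or the finest locally convex topology, which is complete. For each two-element set $\{a,b\}\subset G$, put $f_{\{a,b\}}(x):=-\sqrt{x_ax_b}$ if $x_a,x_b\ge0$, and $+\infty$ otherwise. These functions belong to $\Gamma_0(X)$. Their Lebesgue sum $f$ is proper, and its domain, the positive cone, spans $X$.

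If $f$ had an affine minorant, then by homogeneity it would have a linear one, say $x\mapsto-\sum_ac_ax_a$. For some $M$, infinitely many $a$ satisfy $c_a\le M$. Evaluating at the sum of $n$ of the corresponding unit vectors gives $n(n-1)/2\le Mn$ for every $n$, which is impossible. Thus $f$ is not lsc for any locally convex topology on $X$.

## 4. Reduction to complemented copies of $\ell_1$

We now pass from the topology of the domain space $Y$ back to that of $X$. The only obstruction is the following one.

**Definition 4.1.** A *singular system* for $Y\subset X$ is a sequence $(y_k,y_k^*)\subset Y\times Y^*$ such that $(y_k)$ is bounded in $Y$, $y_k\to0$ in $X$, and

$$\langle y_k^*,y_k\rangle=1\ \text{ for all }k,\qquad\sum_k|\langle y_k^*,y\rangle|<+\infty\ \text{ for all }y\in Y.$$

**Lemma 4.2.** *Every singular system has a subsequence such that*

$$\sum_{j\ne k}|\langle y_j^*,y_k\rangle|\le\tfrac12\qquad\text{for all }k.\tag{8}$$

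*For such a subsequence, $(y_k)$ is equivalent in $Y$ to the unit vector basis of $\ell_1$, and its closed linear span is complemented in $Y$.*

**Proof.** The operator $T:Y\to\ell_1$, $Ty:=(\langle y_j^*,y\rangle)_j$, is continuous by the closed graph theorem. So $(Ty_k)$ is bounded, and Lemma 2.1 gives (8) along a subsequence.

Redefine $T$ using this subsequence, and let $U:\ell_1\to Y$ be the continuous operator $U\lambda:=\sum_k\lambda_ky_k$. By (8), $\|TU-\mathrm{Id}\|\le1/2$, so $TU$ is invertible. Hence $U$ is an isomorphism onto its range, and $U(TU)^{-1}T$ is a continuous projection onto that range. □

We can now prove the main result.

**Theorem 4.3.** *Let $f$ be a proper Lebesgue sum, or more generally a proper integral function, on a Fréchet space $X$. If $f$ is not lsc, then its domain space $Y$ has a singular system. Consequently, $Y$ contains a complemented copy of $\ell_1$ whose basis tends to zero in $X$.*

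*If, in addition, $f$ is a Lebesgue sum of continuous real-valued convex functions, the functionals of the singular system can be chosen as restrictions of elements of $X^*$.*

**Proof.** Assume (2). Choose $x_k\to x$ in $X$ and $\alpha\in\mathbb R$ such that $f(x_k)\le\alpha<f(x)$. Put

$$t_k:=1+P(x_k),\qquad u_k:=x_k/t_k.$$

We may suppose that $t_k\to t\in[1,+\infty]$. Then $u_k\to u$ in $X$, where $u:=x/t$ if $t$ is finite and $u:=0$ otherwise. We have $P(u_k)\le1$, and hence $P(u)\le1$. By (3), the sequence

$$y_k:=u_k-u$$

is bounded in $Y$. It tends to zero in $X$.

Define functions on $I$ by

$$\varphi_k(i):=\begin{cases}t_k^{-1}\big(f_i^-(x_k)-f_i^-(x)\big)^+,&\text{if }t<+\infty,\\[2pt] t_k^{-1}f_i^-(x_k),&\text{if }t=+\infty.\end{cases}$$

In both cases $0\le t_k\varphi_k(i)\le f_i^-(x_k)$, so $\varphi_k$ is integrable. Each $f_i^-$ is real-valued and upper semicontinuous, so $\varphi_k\to0$ pointwise.

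The integrals of the $\varphi_k$ do not tend to zero. Indeed, $Q(x_k)\ge P(x_k)-\alpha$. If $t=+\infty$, this gives $\liminf_k\int\varphi_k\,d\mu\ge1$. If $t<+\infty$, then $P(x)\le\lim_kP(x_k)<+\infty$. Thus $x\in D$, $Q(x)$ is finite, and

$$\liminf_k\,t_k\int_I\varphi_k\,d\mu\ge\liminf_k\big(Q(x_k)-Q(x)\big)\ge f(x)-\alpha>0.$$

Lemma 2.3 therefore gives $\delta>0$, a subsequence, and pairwise disjoint sets $A_k\subset\{\varphi_k>0\}$ with $\int_{A_k}\varphi_k\,d\mu>\delta$. On $A_k$ we have $f_i(x_k)=-f_i^-(x_k)\le-t_k\varphi_k(i)$, so

$$f_{A_k}(x_k)\le-\delta t_k.\tag{9}$$

By Theorem 3.4, we can apply Proposition 3.5 with $\varepsilon=1$. From (5), (9) and $t_k\ge1$ we obtain

$$\beta_k:=\langle y^*_{A_k},y_k\rangle\le-\delta+\varepsilon_{A_k}-\langle y^*_{A_k},u\rangle.$$

The last two terms tend to zero by (6). Discarding finitely many indices, we have $\beta_k\le-\delta/2$. Then (6) shows that $(y_k,\beta_k^{-1}y^*_{A_k})$ is a singular system, and Lemma 4.2 gives the copy of $\ell_1$.

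For a Lebesgue sum of continuous functions, choose the sets $A_k$ finite. Then $f_{A_k}$ is continuous on $X$. By (5), $y^*_{A_k}$ is continuous for the topology induced by $X$, and so it extends to an element of $X^*$. □

The following conditions involve only the affine hull of the domain.

**Corollary 4.4.** *A proper Lebesgue sum or integral function $f$ on a Fréchet space $X$ is lsc in each of the following cases:*

(i) *$\operatorname{aff}(\operatorname{dom}f)$ is closed.*

(ii) *$\operatorname{aff}(\operatorname{dom}f)$ is a translate of $R(Z)$, where $R:Z\to X$ is continuous and linear, and $Z$ is a Banach space with no complemented copy of $\ell_1$. For example, $Z$ may be reflexive, a $C(K)$-space or an $L^\infty$-space.*

**Proof.** In case (i), Lemma 3.2 shows that $Y$ has the topology induced by $X$. A sequence equivalent to the basis of $\ell_1$ cannot tend to zero in this topology.

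In case (ii), the surjection $R:Z\to Y$ is continuous by the closed graph theorem. A complemented copy of $\ell_1$ in $Y$ would give a continuous linear surjection $Z\to\ell_1$. Lifting the unit vectors to a bounded sequence gives a continuous right inverse, and so a complemented copy of $\ell_1$ in $Z$. The listed spaces have no such copy, since their duals are weakly sequentially complete and hence do not contain $\ell_\infty$. □

Some condition on the domain is needed in every infinite-dimensional Fréchet space, even for linear data.

**Example 4.5.** Let $\dim X=\infty$. Choose a biorthogonal sequence $(x_n,x_n^*)\subset X\times X^*$, rescaled so that $nx_n\to0$. The Lebesgue sum of the family consisting of all $x_n^*$ and all $-2x_n^*$ is

$$f(x)=\begin{cases}-\sum_n\langle x_n^*,x\rangle,&\text{if }\sum_n|\langle x_n^*,x\rangle|<+\infty,\\+\infty,&\text{otherwise.}\end{cases}$$

It is proper. Since $f(nx_n)=-n$, it has no continuous affine minorant. For $X=\ell_2$, $x_n=n^{-2}e_n$ and $x_n^*=n^2e_n$, its domain space is isomorphic to $\ell_1$.

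For continuous data, Theorem 4.3 has a converse for each individual inclusion $Y\subset X$.

**Theorem 4.6.** *Let $Y$ be the domain space of some proper Lebesgue sum on a Fréchet space $X$. The following are equivalent:*

(i) *Every proper Lebesgue sum of continuous real-valued convex functions on $X$ with domain space $Y$ is lsc.*

(ii) *There is no singular system for $Y\subset X$ whose functionals are restrictions of elements of $X^*$.*

**Proof.** Theorem 4.3 gives (ii) ⇒ (i).

Conversely, let $(y_k,x_k^*|_Y)$ be a singular system with $x_k^*\in X^*$. We may assume (8). Let $C$ be a closed convex subset of $X$ that contains $0$ and spans $Y$, such as the set $C_1$ of Section 3. The convex set

$$H:=\Big\{\sum_k\lambda_ky_k:\|\lambda\|_1\le1\Big\}$$

is contained in $Y$, because $(y_k)$ is bounded there. It is compact in $X$, because $y_k\to0$ in $X$. So $C+H$ is closed and convex, and it spans $Y$.

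The continuous convex functions $d_n(x):=\inf_{c\in C+H}p_n(x-c)$ are non-decreasing in $n$, and therefore $\sum_nd_n=\mathrm I_{C+H}$. The Lebesgue sum $f$ of all the $d_n$ and all the $-x_j^*$ equals $-\sum_jx_j^*$ on $C+H$ and $+\infty$ elsewhere. It is proper, with domain space $Y$. By (8), $f(y_k)\le-1/2$, whereas $f(0)=0$. Thus (i) fails. □

Condition (ii) is not sufficient when the data are merely lsc.

**Example 4.7.** Let $X:=\prod_{n\ge1}\mathbb R^n$, with elements $x=(x^n)_n$. Put

$$C:=\{x:x^n\ge0,\ \|x^n\|_1\le1\text{ for all }n\},\qquad f_j(x):=\mathrm I_C(x)+\sup_{n\ge j}(-x_j^n),\quad j\ge1.$$

Each $f_j$ belongs to $\Gamma_0(X)$. For $x\in C$ and every $n$,

$$\sum_{j\le n}|f_j(x)|\le\sum_{j\le n}x_j^n\le1.$$

Hence the Lebesgue sum $f$ is proper, with domain $C$. Let $w_k\in C$ have $n$-th component $e_k$ for $n\ge k$, and $0$ for $n<k$. Then $w_k\to0$ and $f(w_k)=-1<0=f(0)$, so $f$ is not lsc.

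The domain space is $Y=\{x:\sup_n\|x^n\|_1<+\infty\}=E^*$, where $E:=(\bigoplus_n\ell_\infty^n)_{\ell_1}$ is a separable dual space. The elements of $X^*$ are finitely supported, so they belong to $E$. If $(x_k^*)\subset X^*$ and $\sum_k|\langle x_k^*,y\rangle|<+\infty$ for all $y\in Y$, Lemma 2.2 gives $\|x_k^*\|_E\to0$. This excludes $\langle x_k^*,y_k\rangle=1$ for a bounded sequence $(y_k)$ in $Y$. So condition (ii) of Theorem 4.6 holds.

## 5. Subdifferential formulas and the characterization of domain spaces

In this section $f$ is a proper Lebesgue sum, and we no longer assume (2). For $K\in\mathcal F(I)$ and $J\subset I\setminus K$, put

$$g_{K,J}:=\sum_{i\in K}f_i+\sum_{i\in J}f_i^+,\qquad g_K:=g_{K,I\setminus K}.$$

These functions belong to $\Gamma_0(X)$, and the net $(g_K)$ decreases pointwise to $f$. For $x\in D$, let $\mathfrak C_x(I\setminus K)$ be the family of countable sets $J\subset I\setminus K$ with $g_{K,J}(x)=g_K(x)$. For $\varepsilon>0$, the reduction formula [6, (30)] reads

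$$\partial_\varepsilon f(x)=\operatorname{cl}\Big(\liminf_{K\in\mathcal F(I)}\operatorname{cl}\bigcup_{J\in\mathfrak C_x(I\setminus K)}\partial_\varepsilon g_{K,J}(x)\Big),\tag{10}$$

where $\liminf_KS_K:=\bigcup_{K_0}\bigcap_{K\supset K_0}S_K$. We first verify it for lsc sums, using the conjugation argument of [6, Section 4].

**Proposition 5.1.** *Let $x\in D$ and $\varepsilon>0$. The inclusion "$\supset$" in (10) always holds. Equality holds if $\partial_\delta f(x)\ne\emptyset$ for some $\delta\in[0,\varepsilon)$, and in particular if $f$ is lsc.*

**Proof.** Denote the union in (10) by $S_K$. Since $g_{K,J}\le g_K$, with equality at $x$, we have $\operatorname{cl}S_K\subset\partial_\varepsilon g_K(x)$. Pointwise convergence gives

$$\liminf_K\partial_\varepsilon g_K(x)\subset\partial_\varepsilon f(x).\tag{11}$$

The last set is closed, so "$\supset$" follows.

Now let $x^*\in\partial_\delta f(x)$ with $\delta<\varepsilon$. Since $g_K\ge f$ and $g_K(x)\to f(x)$, all sufficiently large $K$ satisfy

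$$g_K^*(x^*)+g_K(x)-\langle x^*,x\rangle<\varepsilon.$$

The function $g_K$ is the supremum of the upward directed family $g_{K,J}$, $J\in\mathfrak C_x(I\setminus K)$. By the Fenchel–Moreau theorem, $g_K^*$ is the lsc hull of $\inf_Jg_{K,J}^*$. Hence every neighborhood of $x^*$ contains a point $z^*$ such that, for some $J\in\mathfrak C_x(I\setminus K)$,

$$g_{K,J}^*(z^*)+g_{K,J}(x)-\langle z^*,x\rangle<\varepsilon.$$

Thus $x^*\in\operatorname{cl}S_K$ for all large $K$. Finally, taking convex combinations shows that $\bigcup_{\delta<\varepsilon}\partial_\delta f(x)$, when non-empty, is dense in $\partial_\varepsilon f(x)$. □

At a given point, (10) can therefore fail for at most one value of $\varepsilon$. Such a failure does occur.

**Example 5.2.** Consider (1), with data $f_0:=\mathrm I_B$ and $f_n(x):=x_n$, $n\ge1$, on $\ell_2$. The domain space is $\ell_1$. Take $\bar x:=(-2^{-n-1})_{n\ge1}$ and $\varepsilon:=1/2$. Since $f(\bar x)=-1/2$ and $f\ge-1$, we have $0\in\partial_\varepsilon f(\bar x)$.

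Let $x^*\in\partial_\varepsilon f(\bar x)$. For $m\ne n$ and $|s|\le2^{-n-1}$, the point

$$y:=\bar x+se_n-(\tfrac12+s)e_m$$

has nonpositive coordinates with sum $-1$. Hence $f(y)=-1$, and

$$sx_n^*-(\tfrac12+s)x_m^*\le0.$$

Letting $m\to\infty$ and using both signs of $s$ gives $x_n^*=0$. Therefore $\partial_\varepsilon f(\bar x)=\{0\}$.

On the other hand, every finite set $K$ containing $1$ satisfies

$$g_K(\bar x)=\sum_{n\in K\setminus\{0\}}\bar x_n>-\tfrac12=g_K(-e_1)+\varepsilon.$$

So $0\notin\partial_\varepsilon g_K(\bar x)$. By (11), $\liminf_K\partial_\varepsilon g_K(\bar x)=\emptyset$, and the right-hand side of (10) is empty.

The sets under the lower limit in the other formulas of [6, Theorems 4.3 and 5.1] are also contained in $\partial_\varepsilon g_K(\bar x)$. Those formulas therefore fail at $(\bar x,\varepsilon)$ as well.

We can now characterize, up to isomorphism, the domain spaces that exclude these phenomena.

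**Theorem 5.3.** *Let $Z$ be a Fréchet space, and let $\mathcal L(Z)$ be the class of proper Lebesgue sums, on arbitrary Fréchet spaces, whose domain space is isomorphic to $Z$. The following are equivalent:*

(i) *$Z$ contains no complemented copy of $\ell_1$.*

(ii) *Every $f\in\mathcal L(Z)$ is lsc.*

(iii) *Every $f\in\mathcal L(Z)$ has a continuous affine minorant.*

(iv) *Every $f\in\mathcal L(Z)$ satisfies (10) for all $x\in\operatorname{dom}f$ and $\varepsilon>0$.*

*If $Z$ is a Banach space, the equivalence remains true when only sums on Banach spaces are considered.*

**Proof.** Theorem 4.3 gives (i) ⇒ (ii). The implication (ii) ⇒ (iii) is standard, and Proposition 5.1 gives (ii) ⇒ (iv).

Suppose that (i) fails, so that $Z$ is isomorphic to $\ell_1\times W$ for some closed subspace $W$ of $Z$. Put $X:=\ell_2\times W$, which is a Banach space if $Z$ is one. Compose the data on $\ell_2$ from Examples 4.5 and 5.2 with the projection $X\to\ell_2$. By the uniqueness in Lemma 3.2, both resulting sums belong to $\mathcal L(Z)$.

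The first sum has no continuous affine minorant, so (iii) fails. For the second, all the functions in (10) are independent of the $W$-variable, so their $\varepsilon$-subgradients vanish on $W$. Example 5.2 then shows that (10) fails at $(\bar x,0)$ for $\varepsilon=1/2$. So (iv) fails too. □

Proposition 3.5 also gives a sum rule with no closures, lower limits or positive parts. For sets $S_i\subset X^*$, let $\sum_{i\in I}S_i$ consist of the pointwise sums $\sum_ix_i^*$, where $x_i^*\in S_i$ and $\sum_i|\langle x_i^*,y\rangle|<+\infty$ for all $y\in X$. These sums belong to $X^*$ by the Banach–Steinhaus theorem.

**Corollary 5.4.** *Let $f$ be a proper Lebesgue sum on a Fréchet space $X$, with $\operatorname{aff}(\operatorname{dom}f)=X$. Then, for all $x\in\operatorname{dom}f$ and $\varepsilon\ge0$,*

$$\partial_\varepsilon f(x)=\bigcup_{\substack{\eta\ge0,\ \varepsilon_i\ge0\\ \eta+\sum_i\varepsilon_i\le\varepsilon}}\Big(\sum_{i\in I}\partial_{\varepsilon_i}f_i(x)+\mathrm N^\eta_{\operatorname{dom}f}(x)\Big).\tag{12}$$

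**Proof.** The inclusion "$\supset$" follows by adding the subgradient inequalities at each point of $\operatorname{dom}f$.

For the converse, normalize at $x$, so that $x=0$ and (2) holds. By Lemma 3.2, $Y=X$ with the same topology. Apply Proposition 3.5 to $x^*\in\partial_\varepsilon f(0)$, and set

$$x_i^*:=y^*_{\{i\}},\qquad\varepsilon_i:=\varepsilon_{\{i\}},\qquad\eta:=\varepsilon-\sum_i\varepsilon_i.$$

By (5) and (6), $\eta\ge0$, $x_i^*\in\partial_{\varepsilon_i}f_i(0)$, and the family $(x_i^*)$ is pointwise absolutely summable. The same relations give, for $y\in\operatorname{dom}f$ and $K\in\mathcal F(I)$,

$$\Big\langle x^*-\sum_{i\in K}x_i^*,y\Big\rangle=\langle y^*_{I\setminus K},y\rangle\le f_{I\setminus K}(y)+\varepsilon-\sum_{i\in K}\varepsilon_i.$$

The right-hand side tends to $\eta$ as $K$ increases. Hence $x^*-\sum_ix_i^*\in\mathrm N^\eta_{\operatorname{dom}f}(0)$. □

**Remark 5.5.** The hypothesis of Corollary 5.4 is always met in the domain space. Thus, for any proper Lebesgue sum on a Fréchet space, $x^*\in\partial_\varepsilon f(x)$ if and only if $x^*|_Y$ belongs to the right-hand side of (12), computed in $Y^*$ at the origin for the functions $f_i(x+\cdot)|_Y$.
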